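# A Face Criterion for Comparing Convexity Concepts Induced by Convex Sets

Claude

*Autonomous unpublished manuscript*

A set $S$ is called $K$-convex, nearly $K$-convex or closely $K$-convex if $S+K$ is convex, is nearly convex or has a convex closure, respectively. We ask for which convex sets $L$ such a property with respect to $K$ always implies the same property with respect to $L$. For close convexity we answer this in every locally convex space, when $K$ is the sum of a compact convex set and a convex cone, and $L$ is any convex set. If both sets are compact, the condition is that each support set of $K$, including $K$ itself, can be translated into the corresponding support set of $L$. For compact $K$ in a normed space we also compute the largest possible distance between $S+L$ and its convex hull. For convexity and near convexity we answer the question when $K$ and $L$ are compact convex subsets of $\mathbb R^n$. These two answers coincide, and in $\mathbb R^3$ they differ from the first one. An alternative theorem for convexlike functions follows.

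Keywords: Generalized convex sets, convexlike functions, Minkowski summands, alternative theorems

2020 Mathematics Subject Classification: 52A07, 52A20, 52A30, 90C29.

## 1. Introduction

Extending the cone convexity of P. L. Yu [12], W. W. Breckner and G. Kassay [1] associated with each subset $K$ of a topological linear space $Y$ three families $\mathbf C_K(Y)$, $\mathbf{NC}_K(Y)$ and $\mathbf{CC}_K(Y)$. They consist of the sets $S$ for which $S+K$ is convex, nearly convex and closely convex, respectively. Their paper determines the relations between these families for a fixed convex $K$. About a change of $K$ it proves [1, Corollaries 2.2 and 2.3] that

$$\mathbf C_K(Y)\subseteq \mathbf C_L(Y),\qquad \mathbf{NC}_K(Y)\subseteq \mathbf{NC}_L(Y),\qquad \mathbf{CC}_K(Y)\subseteq \mathbf{CC}_L(Y) \tag{1.1}$$

whenever $K$ is a summand of $L$, that is, $L=K+M$ with $M$ convex.

Our aim is to find conditions that are both necessary and sufficient for these inclusions. We have not found this question in the literature, and neither of the two obvious answers is correct. The inclusion $K\subseteq L$ is not sufficient: two points in the plane become convex when the segment joining them is added, but not when a disc is added, however large. The summand condition is not necessary: we shall see that (1.1) holds when $K$ is a disc and $L$ is a square containing it.

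The closest earlier work is of two kinds. The criterion of G. C. Shephard and W. Weil [11, Theorem 3.2.11] recognizes a polytopal summand by translating faces. It does not extend to other convex bodies, as the disc and the square show. Our results identify what the translation of faces characterizes in general. Secondly, R. Schneider [10] studied the least $\lambda$ for which $S+\lambda\operatorname{conv}S$ is convex (see also the survey [5]). Recently M. Meyer [8] characterized, by means of exposed and iterated exposed faces, when a given compact $S\subseteq\mathbb R^n$ is made convex by some multiple of a compact convex $K$. That result concerns the finiteness of one threshold. We compare two sets $K$ and $L$ exactly and for all $S$ at once, which gives in particular the best constant between their thresholds.

In Section 2 we prove a covering theorem by a fixed point argument, and deduce a distance formula for compact $K$ in normed spaces. In Section 3 we characterize the third inclusion in (1.1) in locally convex spaces, for $K$ the sum of a compact convex set and a convex cone. For such $K$ we also find all open convex $L$ with $\mathbf{CC}_K(Y)\subseteq\mathbf C_L(Y)$. Theorem 2.6 of [1] treats the case of a cone and its interior. In Section 4 we characterize the first two inclusions for compact convex sets in finite dimension, and Section 5 deals with functions. The first two inclusions are not characterized here for noncompact sets or in infinite dimension.

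In what follows $Y$ is a real Hausdorff topological linear space with dual $Y'$, and $o$, $o'$ are their zero-elements. A set $T$ is *nearly convex* if $(1-t)T+tT\subseteq T$ for some $t\in\,]0,1[$, and *closely convex* if $\operatorname{cl}T$ is convex. Nearly convex sets are closely convex [1, Theorem 2.1]. The letters $K$ and $L$ always denote nonempty convex sets. Since $\operatorname{conv}(S+K)=\operatorname{conv}S+K$, we have

$$S\in\mathbf C_K(Y)\iff \operatorname{conv}S+K\subseteq S+K,$$
$$S\in\mathbf{CC}_K(Y)\iff \operatorname{cl}(\operatorname{conv}S)+K\subseteq \operatorname{cl}(S+K).$$

For a nonempty $A\subseteq Y$, $u\in Y'$ and $\delta>0$ we put $h_A(u)=\sup u(A)$ and

$$A^u=\{y\in A\mid u(y)=h_A(u)\},\qquad A(u,\delta)=\{y\in A\mid u(y)>h_A(u)-\delta\}.$$

These are the *support sets* and the *slices* of $A$. The functional $u=o'$ is always allowed, and for it both sets equal $A$. The relative interior of a finite-dimensional convex set $A$ is denoted by $\operatorname{ri}A$.

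## 2. A Covering Theorem for Closely *K*-Convex Sets

We call $K$ a *Motzkin set* if $K=K_0+D$, where $K_0$ is nonempty, compact and convex, and $D$ is a convex cone containing $o$ (compare [7]). Compact convex sets, closed convex cones and polyhedra in $\mathbb R^n$ are examples. The symbols $K_0$ and $D$ keep this meaning below. We have $K^u\ne\emptyset$ if and only if $u\le0$ on $D$, and then

$$K^u=K_0^u+(D\cap\ker u). \tag{2.1}$$

The following lemma will be applied both here and in Section 4. It combines the selection technique of F. E. Browder [2] with the theorem of K. Fan [3] and I. L. Glicksberg [6]: a set-valued self-mapping of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

**Lemma 2.1.** *Let $p$ be a continuous seminorm on $Y$, let $Q\subseteq Y$ be nonempty and compact, let $N\subseteq Y\times\mathbb R$ be convex, and set*
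$$B=\{u\in Y'\mid u\le p \text{ on } Y,\ u\le 0\text{ on }D\}.$$
*Suppose that for each $u\in B$ there are $z\in Y$, $r\in\mathbb R$ and $\delta>0$ with*
$$(K_0(u,\delta)+z)\times\{r\}\subseteq N,\qquad h_{K_0}(u)+u(z)+r>h_Q(u). \tag{2.2}$$
*Then there are $\delta>0$ and $\rho\ge0$ with the following property. For every nonempty convex set $P$ with $P+D\subseteq P$ one can find $u\in B$, $z\in Y$ and $r\in\mathbb R$ satisfying (2.2), $p(z)\le\rho$ and*
$$\inf\{p(z+y)\mid y\in P\}=-u(z)-h_P(u). \tag{2.3}$$

**Proof.** *Step 1.* The set $B$ is convex and weak\* compact. Since it is equicontinuous, weak\* convergence in $B$ is uniform on compact subsets of $Y$. For $u\in B$ choose $z_u,r_u,\delta_u$ as in (2.2). The set $W_u$ of all $v\in B$ with
$$\max_{K_0}|v-u|<\delta_u/3,\qquad h_{K_0}(v)+v(z_u)+r_u>h_Q(v)$$
is an open neighbourhood of $u$ in $B$. For $v\in W_u$ we have $K_0(v,\delta_u/3)\subseteq K_0(u,\delta_u)$.

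Take a finite cover $W_{u_1},\dots,W_{u_m}$ of $B$ and a subordinate continuous partition of unity $\lambda_1,\dots,\lambda_m$. Put
$$z(v)=\sum_i\lambda_i(v)z_{u_i},\quad r(v)=\sum_i\lambda_i(v)r_{u_i},\quad \delta=\min_i\delta_{u_i}/3,\quad \rho=\max_i p(z_{u_i}).$$
Because $N$ is convex, $v,z(v),r(v),\delta$ satisfy (2.2) for every $v\in B$. Moreover, $p(z(v))\le\rho$.

*Step 2.* Given $P$, let $d(x)=\inf\{p(x-y)\mid y\in P\}$. The Hahn–Banach theorem gives
$$d(x)=\max\{w(x)-h_P(w)\mid w\in Y',\ w\le p\}. \tag{2.4}$$
A maximizer is bounded above on $P$, hence nonpositive on $D$, and so it lies in $B$. Therefore
$$\Gamma(v)=\{w\in B\mid -w(z(v))-h_P(w)\ge d(-z(v))\}$$
is nonempty and convex for each $v\in B$. The functions $w(z(v))=\sum_i\lambda_i(v)w(z_{u_i})$ and $d(-z(v))$ are continuous on $B\times B$, and $h_P$ is lower semicontinuous. Thus $\Gamma$ has a closed graph, and there is a $u\in\Gamma(u)$. By (2.4), the triple $u,z(u),r(u)$ satisfies (2.3). □

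**Theorem 2.2.** *Let $K=K_0+D$ be a Motzkin set, and let $M$ be a nonempty open convex set with $M+D\subseteq M$. Then the following assertions are equivalent:*

1. *$\operatorname{cl}(\operatorname{conv}S)\subseteq S+M$ for every closely $K$-convex set $S$.*
2. *$\operatorname{cl}(\operatorname{conv}S)\subseteq S+M$ for every closed $K$-convex set $S$.*
3. *For each $u\in Y'$ with $K^u\neq\emptyset$, the set $\{y\in M\mid u(y)\ge0\}$ contains a translate of $K^u$.*

**Proof.** By (2.1) and $M+D\subseteq M$, the set in assertion 3 contains a translate of $K^u$ if and only if it contains one of $K_0^u$. The implication 1 ⇒ 2 is clear.

*Step 1: 2 ⇒ 3.* Suppose that assertion 3 fails for $u$. Consider the closed set
$$S=\{y\in Y\mid u(y)\le0\}\setminus(-M).$$
Let $u(y)\le h_{K_0}(u)$. Then $u\ge0$ on $K_0^u-y$, so some $k\in K_0^u$ satisfies $k-y\notin M$. This gives $y-k\in S$. Hence
$$S+K_0=S+K=\{y\in Y\mid u(y)\le h_{K_0}(u)\},$$
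and $S$ is $K$-convex.

In particular $K_0\subseteq S+K_0$. As in the cancellation argument of H. Rådström [9], we start from any $k_0\in K_0$ and write successively $k_{j-1}=s_j+k_j$ with $s_j\in S$ and $k_j\in K_0$. Then
$$(s_1+\dots+s_m)/m=(k_0-k_m)/m\to o.$$
Thus $o\in\operatorname{cl}(\operatorname{conv}S)$. But $o\notin S+M$, so assertion 2 fails.

*Step 2.* Now assume assertion 3. We verify the hypothesis of Lemma 2.1. Fix $m_0\in M$, and let $p$ be the gauge of $V=(M-m_0)\cap(m_0-M)$, which is a continuous seminorm. Each $m\in M$ has the form $(1-\lambda)m'+\lambda m_0$ with $m'\in M$ and $\lambda\in\,]0,1[$, and then $m+\lambda V\subseteq M$. So $M$ is open with respect to $p$. Take $Q=\{o\}$ and the convex set
$$N=\{(y,r)\mid r>0,\ y+\{p\le r\}\subseteq M\}.$$

For $u\in B$ choose $z$ with $K_0^u+z\subseteq M$ and $h_{K_0}(u)+u(z)\ge0$. By compactness, $K_0^u+z+\{p\le2r\}\subseteq M$ for some $r>0$. The set $K_0\setminus(K_0^u+\{p<r\})$ is compact and disjoint from $K_0^u$, so it is disjoint from some slice $K_0(u,\delta)$. These $z,r,\delta$ satisfy (2.2).

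*Step 3: 3 ⇒ 1.* Let $S$ be closely $K$-convex. Since we may translate $S$, it suffices to show that $o\in\operatorname{cl}(\operatorname{conv}S)$ implies $o\in S+M$. Apply Lemma 2.1 to $P=\operatorname{cl}(S+K)$, and denote the number in (2.3) by $d$. As $h_S(u)\ge0$, we get from (2.2) that
$$d=-u(z)-h_S(u)-h_{K_0}(u)<r.$$
Hence there are $s\in S$, $e\in D$ and $k\in K_0$ such that $b=-(z+s+e+k)$ satisfies $p(b)<\min\{r,d+\delta\}$. From $u(b)\le p(b)<d+\delta$ we obtain
$$u(k)>h_{K_0}(u)-\delta+h_S(u)-u(s+e)\ge h_{K_0}(u)-\delta.$$
By (2.2) we have $(k+z,r)\in N$, and therefore $-s-e=k+z+b\in M$. It follows that $-s\in M+D\subseteq M$, that is, $o\in S+M$. □

In a normed space the nonconvexity of a nonempty set $A$ is commonly measured by
$$\nu(A)=\sup\{\operatorname{dist}(y,A)\mid y\in\operatorname{conv}A\}$$
(see [5]). Theorem 2.2 yields the exact worst case of $\nu(S+L)$.

**Corollary 2.3.** *Let $Y$ be a normed space with open unit ball $U$, and let $K$ be compact. Then the supremum of $\nu(S+L)$ over all nonempty $S\in\mathbf{CC}_K(Y)$ equals the infimum of the numbers $r>0$ with the following property: for all $u\in Y'$ and $l\in L$, the set $\{y\in L+rU\mid u(y)\ge u(l)\}$ contains a translate of $K^u$.*

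**Proof.** Apply Theorem 2.2 to the sets $M=L-l+rU$. It shows that $r$ has the stated property if and only if $\operatorname{cl}(\operatorname{conv}S)+L\subseteq S+L+rU$ for all $S\in\mathbf{CC}_K(Y)$. This holds if the supremum is less than $r$, and it implies that the supremum is at most $r$. □

## 3. Comparison Theorems for Close Convexity

We call $L$ *exceptional* if $\operatorname{cl}L$ is $Y$ or a closed half-space. In that case every set is closely $L$-convex, and even $L$-convex if $L$ is open. So only the other sets $L$ need to be examined.

**Lemma 3.1.** *Let $K=K_0+D$ be a Motzkin set, and let $L$ be nonexceptional. Suppose that $Y$ is locally convex or that $L$ is open. If $\mathbf{CC}_K(Y)\subseteq\mathbf{CC}_L(Y)$, then*
$$u\le0\text{ on }D\quad\text{for every }u\in Y'\text{ with }h_L(u)<\infty. \tag{3.1}$$

**Proof.** Suppose that $h_L(u)<\infty$ and $u(e)>0$ for some $e\in D$. The set $\operatorname{cl}L$ is an intersection of closed half-spaces, but is not a half-space. So there is a $v\ne o'$ with $h_L(v)<\infty$ that is not a positive multiple of $u$. Put
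$$S=\{u\le-h_L(u)-1\}\cup\{v\le-h_L(v)-1\}.$$
Then $S+K=Y$, while $\operatorname{cl}(S+L)=\{u\le-1\}\cup\{v\le-1\}$. There is a $y$ with $u(y)\le-1$ and $v(y)\ge1$. Thus $\operatorname{cl}(S+L)$ contains $y$ and $-y$ but not $o$, contrary to the hypothesis. □

Condition (3.1) implies $M+D\subseteq M$ for every open convex set $M$ that contains a translate of $L$. Indeed, suppose that $m\in M$, $e\in D$ and $m+e\notin M$. Separation gives a $u\in Y'$ with $u<u(m+e)$ on $M$. Then $h_L(u)<\infty$ and $u(e)>0$, contradicting (3.1).

We can now prove the main result.

**Theorem 3.2.** *Let $Y$ be locally convex, let $K$ be a Motzkin set, and let $L$ be a nonexceptional convex set. Then the following assertions are equivalent:*

1. *$\mathbf{CC}_K(Y)\subseteq\mathbf{CC}_L(Y)$.*
2. *For each $u\in Y'$ with $K^u\ne\emptyset$, each $l\in L$ and each neighbourhood $U$ of $o$, the set $\{y\in L+U\mid u(y)\ge u(l)\}$ contains a translate of $K^u$.*

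**Proof.** Both assertions imply (3.1). For assertion 1 this is Lemma 3.1. If assertion 2 holds and $h_L(v)<\infty$, we take $u=o'$ and $U=\{v<1\}$. This shows that $v$ is bounded above on $K$, and hence nonpositive on $D$.

We may therefore assume (3.1) and apply Theorem 2.2 to $M=L-l+U$, where $U$ is open and convex. Thus assertion 2 holds if and only if
$$\operatorname{cl}(\operatorname{conv}S)+L\subseteq S+L+U$$
for all $S\in\mathbf{CC}_K(Y)$ and all open convex neighbourhoods $U$ of $o$. The intersection of the right-hand sides over $U$ is $\operatorname{cl}(S+L)$, so this is assertion 1. □

**Theorem 3.3.** *Let $K$ be a Motzkin set, and let $L$ be a nonexceptional open convex set. Then the following assertions are equivalent:*

1. *$\mathbf{CC}_K(Y)\subseteq\mathbf C_L(Y)$.*
2. *For each $u\in Y'$ with $K^u\ne\emptyset$ and each $l\in L$, the set $\{y\in L\mid u(y)\ge u(l)\}$ contains a translate of $K^u$.*

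**Proof.** Again both assertions imply (3.1), by Lemma 3.1 and by the choice $u=o'$, respectively. Apply Theorem 2.2 to $M=L-l$, and note that $\operatorname{cl}(\operatorname{conv}S)+L=\operatorname{conv}S+L$ because $L$ is open. □

If $K=D$ and $L=\operatorname{int}D$, then translation by $l$ verifies assertion 2. This recovers the main implication of [1, Theorem 2.6].

For compact sets the criterion of Theorem 3.2 takes a simpler form.

**Theorem 3.4.** *Let $K$ and $L$ be compact convex subsets of a locally convex space $Y$. Then the following assertions are equivalent:*

1. *$\mathbf{CC}_K(Y)\subseteq\mathbf{CC}_L(Y)$.*
2. *Every closed $K$-convex set is $L$-convex.*
3. *For each $u\in Y'$, including $u=o'$, the set $L^u$ contains a translate of $K^u$.*

*If $Y=\mathbb R^n$, then "closed" may be replaced by "compact" in assertion 2.*

**Proof.** Theorem 3.2 gives 3 ⇒ 1. We have 1 ⇒ 2 because $S+L$ is closed when $S$ is closed.

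Assume assertion 2, and fix $u\in Y'$ and $l\in L^u$. For every open convex neighbourhood $U$ of $o$, the set $M=L-l+U$ satisfies assertion 2 of Theorem 2.2. Hence there is a $z_U$ with
$$K^u+z_U\subseteq\{y\in L+U\mid u(y)\ge h_L(u)\}.$$
Since $z_U\in L-K+U$ and $L-K$ is compact, the net $(z_U)$ has a cluster point $z$. It satisfies $K^u+z\subseteq L^u$. This proves 2 ⇒ 3.

Finally, let $Y=\mathbb R^n$, and suppose that all compact $K$-convex sets are $L$-convex. Let $S$ be closed and $K$-convex, so that $S+K=C+K$ for $C=\operatorname{cl}(\operatorname{conv}S)$. For $R>0$ put
$$C_R=\{c\in C\mid \|c\|\le R+\operatorname{diam}K\},\qquad S_R=\{c\in C_R\mid c\in S\text{ or }\|c\|\ge R\}.$$
If $c\in C$, $\|c\|<R$ and $k\in K$, then $c+k=s+k'$ with $s\in S\cap C_R$ and $k'\in K$. Thus $S_R+K=C_R+K$, and the compact set $S_R$ is $K$-convex, hence $L$-convex.

A given $x\in\operatorname{conv}S+L$ therefore lies in $\operatorname{conv}S_R+L=S_R+L$ for all large $R$. Once $R$ exceeds the norms of the points of $x-L$, this gives $x\in S+L$. □

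**Corollary 3.5.** *Under the hypotheses of Theorem 3.4 the following assertions hold:*

1. *$\mathbf{CC}_K(Y)=\mathbf{CC}_L(Y)$ if and only if $L$ is a translate of $K$.*
2. *If $K^u$ is a single point for every $u\ne o'$, then $\mathbf{CC}_K(Y)\subseteq\mathbf{CC}_L(Y)$ if and only if $L$ contains a translate of $K$.*
3. *If $K$ is a polytope in $Y=\mathbb R^n$, then $\mathbf{CC}_K(Y)\subseteq\mathbf{CC}_L(Y)$ if and only if $K$ is a summand of $L$.*

**Proof.** If the families are equal, then $K+z\subseteq L$ and $L+z'\subseteq K$ for some $z,z'$. Boundedness forces $z+z'=o$, so $L=K+z$. The converse is clear, and assertion 2 is immediate from Theorem 3.4.

Assertion 3 is clear for $n=1$. For $n\ge2$ it follows from Theorem 3.4, from [1, Corollary 2.2], and from [11, Theorem 3.2.11]. The last result states that a polytope $K$ is a summand of a compact convex set $L$ if and only if $L^u$ contains a translate of $K^u$ whenever $K^u$ is an edge of $K$. □

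For nonempty compact $S\subseteq\mathbb R^n$, let $c^{(K)}(S)=\inf\{\lambda>0\mid S+\lambda K\text{ is convex}\}$ be the threshold studied in [8].

**Corollary 3.6.** *Let $K,L\subseteq\mathbb R^n$ be compact and convex, and let $\gamma>0$. Then $c^{(L)}(S)\le\gamma\,c^{(K)}(S)$ for all nonempty compact $S$ if and only if $\gamma L^u$ contains a translate of $K^u$ for every $u$.*

**Proof.** For sufficiency apply Theorem 3.4 to $\lambda K$ and $\lambda\gamma L$. Conversely, assume the inequality, and let $S$ be compact and $K$-convex. Then $S+\lambda L$ is convex for all $\lambda>\gamma$, and so is the Hausdorff limit $S+\gamma L$. Now apply Theorem 3.4 to $K$ and $\gamma L$. □

**Remark 3.7.** In Theorems 3.2 and 3.4 compactness cannot be replaced by weak compactness. In the Hilbert space $Y=\mathbb R\times\ell_2$, let $L$ be the closed ball with centre $o$ and radius $\sqrt2$, and let
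$$K=\Big\{(t,x)\in L\ \Big|\ t^2+\sum_j4^{-j}x_j^2\le1\Big\}.$$
Both sets are weakly compact and strictly convex, and $K\subseteq L$. So every $L^u$ contains a translate of $K^u$.

Let $S$ consist of the points $(t,x)$ with $t\le0$ and norm at least $1$. If $0\le t'<1$, then $(t',\pm e_j)\in K$ for large $j$, where $e_j$ is the $j$-th unit vector. For $y=(t,x)$ with $t\le t'$, at least one of the points $y-(t',\pm e_j)$ lies in $S$. Hence $\operatorname{cl}(S+K)=\{t\le1\}$ is convex. On the other hand, $(\sqrt2,0)$ belongs to $\operatorname{conv}S+L$ and has distance at least $\sqrt3$ from $S$. So $S$ is not closely $L$-convex.

## 4. Comparison Theorems for Convexity and Near Convexity

In this section $Y$ is a finite-dimensional Euclidean space, and $K$ and $L$ are compact. We say that $(K,L)$ has the *slice property* if for all $u\in Y'$ and $\varepsilon>0$ there is a $\delta>0$ such that $L(u,\varepsilon)$ contains a translate of $K(u,\delta)$. For $u=o'$ this says that $L$ contains a translate of $K$.

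A *pair of corresponding faces* of $(K,L)$ is a pair
$$F=(\cdots(K^{u_1})^{u_2}\cdots)^{u_j},\qquad G=(\cdots(L^{u_1})^{u_2}\cdots)^{u_j}, \tag{4.1}$$
where $j\ge0$ and $u_1,\dots,u_j\in Y'$. As in [8], we pass to faces by means of the identities $(S+K)^u=S^u+K^u$ and $(\operatorname{conv}S)^u=\operatorname{conv}(S^u)$. Relative interior points are handled by the next lemma.

**Lemma 4.1.** *Let $(K,L)$ have the slice property, and let $S$ be a nonempty set with $\operatorname{ri}(\operatorname{conv}S+K)\subseteq S+K$. Then $\operatorname{ri}(\operatorname{conv}S+L)\subseteq S+L$.*

**Proof.** Put $C=\operatorname{conv}S$, and let $c+l\in\operatorname{ri}(C+L)$ with $c\in C$ and $l\in L$. After translating $S$, $L$ and $K$, we may assume that $c=l=o$ and $K\subseteq L$. All the sets then lie in the linear hull of $C+L$, which we take as $Y$. The slice property is retained. Since $o$ is now interior to $C+L$, there is a $\gamma>0$ with
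$$h_C(u)+h_L(u)\ge2\gamma\quad\text{whenever }\|u\|=1.$$

The slice property with $\varepsilon=\gamma$ verifies the hypothesis of Lemma 2.1 for
$$p=\|\cdot\|,\quad K_0=K,\quad D=\{o\},\quad Q=L,\quad N=L\times\{\gamma\}.$$
Let $\delta$ and $\rho$ be the resulting numbers. Fix $q\in\operatorname{ri}(C+K)$, and choose $\theta\in\,]0,1[$ so small that
$$\eta=\frac{\theta}{1-\theta}(\rho+\|q\|)<\min\{\gamma,\delta\}.$$
The closed convex set $P=(1-\theta)\operatorname{cl}(C+K)+\theta q$ lies in $\operatorname{ri}(C+K)$, and hence in $S+K$. Let $u$ and $z$ be given by Lemma 2.1 for this $P$. By (2.3) we have $h_P(u)\le-u(z)\le\rho$, and so
$$h_C(u)+h_K(u)-h_P(u)=\frac{\theta}{1-\theta}\big(h_P(u)-u(q)\big)\le\eta. \tag{4.2}$$

Suppose that $-z\notin P$. Then $u$ attains a positive maximum in (2.4) for $x=-z$, so $\|u\|=1$ by homogeneity. Now (4.2) and (2.2) give the contradiction
$$0<-u(z)-h_P(u)<\gamma+\eta-h_C(u)-h_L(u)<0.$$

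Hence $-z\in P$, and $u(-z)=h_P(u)$ by (2.3). Write $-z=s+k$ with $s\in S$ and $k\in K$. By (4.2), $u(k)\ge h_K(u)-\eta$, so $k\in K(u,\delta)$. Then (2.2) gives $k+z\in L$, and $o=s+(k+z)\in S+L$. □

**Theorem 4.2.** *Let $K$ and $L$ be compact convex subsets of a finite-dimensional space $Y$. Then the following assertions are equivalent:*

1. *$\mathbf C_K(Y)\subseteq\mathbf C_L(Y)$.*
2. *$\mathbf{NC}_K(Y)\subseteq\mathbf{NC}_L(Y)$.*
3. *$\mathbf C_K(Y)\subseteq\mathbf{NC}_L(Y)$.*
4. *Every pair of corresponding faces of $(K,L)$ has the slice property.*

**Proof.** Each of the assertions 1 and 2 implies assertion 3.

*Step 1: 3 ⇒ 4.* Let $F,G$ be as in (4.1), and fix $u\in Y'$ and $\varepsilon>0$. Translate $K$ and $L$ so that $o\in F$ and $o\in G^u$. Let $V=\bigcap_i\ker u_i$, and let $A$ be the set of all $y\notin V$ for which the first nonzero number among $u_1(y),\dots,u_j(y)$ is negative. For $j=0$ this means $V=Y$ and $A=\emptyset$.

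We have $K\cap V=F$ and $K\setminus F\subseteq A$, and likewise for $L$ and $G$. Hence every $S\subseteq V$ satisfies
$$(A\cup S)+K=A\cup(S+F),\qquad (A\cup S)+L=A\cup(S+G).$$
The union of $A$ with a convex subset of $V$ is convex, and the intersection of a nearly convex set with $V$ is nearly convex. So by assertion 3 every $F$-convex subset of $V$ is nearly $G$-convex.

Assume first that $u(b)=0$ for some $b\in V\setminus\{o\}$. Suppose that $G(u,\varepsilon)$ contains no translate of any slice $F(u,\delta)$, and put
$$S=\{y\in V\mid u(y)<\varepsilon\}\setminus(-G).$$
Let $y\in V$ be such that $\delta=h_F(u)+\varepsilon-u(y)>0$. Then $u>-\varepsilon$ on $F(u,\delta)-y$. Since $h_G(u)=0$, some $k\in F(u,\delta)$ satisfies $k-y\notin G$, and so $y-k\in S$. This shows that
$$S+F=\{y\in V\mid u(y)<h_F(u)+\varepsilon\},$$
which is convex. Hence $S+G$ is nearly convex, say with parameter $t$. It contains $\lambda b$ for all large $|\lambda|$, and therefore also
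$$(1-t)(t\lambda b)+t(-(1-t)\lambda b)=o.$$
This contradicts the definition of $S$.

A vector $b$ as above always exists if $\dim V\ge2$. If $\dim V=1$, it exists for $u=o'$, so the interval $G$ is at least as long as $F$. The slice property then follows by aligning endpoints. The case $\dim V=0$ is trivial.

*Step 2: 4 ⇒ 1.* Let $S$ be nonempty and $K$-convex, and put $C=\operatorname{conv}S$. We use induction on $\dim(C+L)$, for all pairs satisfying assertion 4. Let $x\in C+L$. If $x\in\operatorname{ri}(C+L)$, as always happens in dimension zero, then Lemma 4.1 gives $x\in S+L$.

Otherwise $x\in(C+L)^u=\operatorname{conv}(S^u)+L^u$ for some $u$ that is not constant on $C+L$. The set $S^u+K^u=(S+K)^u$ is convex, and the pair $(K^u,L^u)$ satisfies assertion 4. By induction $x\in S^u+L^u\subseteq S+L$.

Assertions 1, 3 and 4 are thus equivalent in every finite-dimensional space.

*Step 3: 1 ⇒ 2.* Let $S+K$ be nearly convex. The set $T=\{y\mid y+K\subseteq S+K\}$ is nearly convex, contains $S$, and satisfies $T+K=S+K$. Since $T+L$ is nearly convex, it suffices to prove the following statement.

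> If $(K,L)$ satisfies assertion 1, $T$ is nearly convex, $S\subseteq T$ and $S+K=T+K$, then $T+L\subseteq S+L$.

We use induction on $\dim K$. After translations, we have to prove that $o\in S+L$ when $o$ belongs to $T$, $L$ and $K$.

Let $V$ be the linear hull of $K$, and replace $S,T,L$ by their intersections with $V$. The hypotheses persist in $V$. Indeed, $(S\cap V)+K=(S+K)\cap V$, and likewise for $T$. Also $S'+(L\cap V)=(S'+L)\cap V$ for every $S'\subseteq V$. So we may assume that $\operatorname{int}K\ne\emptyset$.

From $S+K=T+K$ we get $h_S=h_T$. As $\operatorname{cl}T$ is convex, it equals $\operatorname{cl}(\operatorname{conv}S)$. Consequently
$$\operatorname{ri}(\operatorname{conv}S+K)\subseteq\operatorname{cl}T+\operatorname{int}K=T+\operatorname{int}K\subseteq S+K.$$
If $o\in\operatorname{ri}(\operatorname{conv}S+L)$, which includes the case $\dim K=0$, then Lemma 4.1 gives $o\in S+L$.

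Otherwise there is a $u\ne o'$ with $h_T(u)+h_L(u)\le0$. Then $o\in T^u$ and $o\in L^u$. The set $T^u$ is nearly convex and contains $S^u$, and we have $S^u+K^u=T^u+K^u$. The pair $(K^u,L^u)$ satisfies assertion 4, hence assertion 1. Since $\dim K^u<\dim K$, induction gives $o\in S^u+L^u$. □

**Remark 4.3.** By Theorem 3.4, the assertions of Theorem 4.2 imply $\mathbf{CC}_K(Y)\subseteq\mathbf{CC}_L(Y)$. The converse holds when $K$ is a polytope, by Corollary 3.5 and [1, Corollary 2.2].

It also holds when $K$ is strictly convex with nonempty interior. Indeed, if $L$ contains a translate of such a $K$, then each slice of $L$ has interior points. For $u\ne o'$ the set $K^u$ is a single point, and the slices $K(u,\delta)$ shrink to it. So assertion 4 holds. In particular, all three inclusions (1.1) hold for a disc contained in a square.

**Remark 4.4.** In $\mathbb R^3$ the converse is false in general. Let
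$$K_1=\operatorname{cl}\{y\mid y_3>0,\ y_1^2+y_2^2/y_3+y_3^2\le1\},\qquad H=\{y\mid \|y\|\le1,\ y_3\ge0\},$$
and put $u_0(y)=-y_3$. The function defining $K_1$ is strictly convex for $y_3>0$. So every boundary segment of $K_1$ lies in $K_1^{u_0}=[-1,1]\times\{0\}\times\{0\}$. Since $(0,\pm\sqrt{s-s^3},s)\in K_1$ for $0<s\le1$, the only nonzero functionals maximized on such a segment are the positive multiples of $u_0$. Note also that $K_1\subseteq H$.

Take $K=K_1+H$ and $L=2H$. Then $K\subseteq L$ and $K^{u_0}\subseteq L^{u_0}$, and all other support sets of $K$ are points. Theorem 3.4 gives $\mathbf{CC}_K(\mathbb R^3)\subseteq\mathbf{CC}_L(\mathbb R^3)$. However, for $v(y)=y_2$ the face $(K^{u_0})^v$ is a segment, while $(L^{u_0})^v$ is a point. By Theorem 4.2, some $K$-convex set is not even nearly $L$-convex, although every closed $K$-convex set is $L$-convex.

## 5. Consequences for Convexlike Functions

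Let $E$ be a nonempty set. Following [1], we call $f:E\to Y$ *$K$-convexlike*, *nearly $K$-convexlike* or *closely $K$-convexlike* if its range belongs to $\mathbf C_K(Y)$, $\mathbf{NC}_K(Y)$ or $\mathbf{CC}_K(Y)$, respectively. Every nonempty subset of $Y$ is a range. So, when arbitrary domains are allowed, Theorems 3.2, 3.3 and 4.2 also characterize the corresponding implications for functions.

The alternative theorem [1, Theorem 5.1] is stated for a cone and its interior. For later versions with cones see [4]. Given a Motzkin set $K$, we can determine all open convex sets for which such a theorem holds.

**Theorem 5.1.** *Let $K$ be a Motzkin set in a topological linear space $Y$, and let $L$ be open and convex. Then the following assertions are equivalent:*

1. *$L$ is exceptional or satisfies assertion 2 of Theorem 3.3.*
2. *For every nonempty set $E$ and every closely $K$-convexlike $f:E\to Y$, precisely one of the following statements holds:*

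   (a) *$-f(x)\in L$ for some $x\in E$;*

   (b) *some $u\in Y'\setminus\{o'\}$ satisfies $u(f(x)+l)\ge0$ for all $x\in E$ and $l\in L$.*

**Proof.** Let $S$ be the range of $f$. Statement (a) says that $o\in S+L$. Since $\operatorname{conv}S+L$ is open and convex, statement (b) says that $o\notin\operatorname{conv}S+L$. The family $\mathbf{CC}_K(Y)$ is invariant under translations. Hence assertion 2 holds if and only if $S+L=\operatorname{conv}S+L$ for all $S\in\mathbf{CC}_K(Y)$. This is automatic for exceptional $L$, and otherwise Theorem 3.3 applies. □

Our last result shows that adding a compact strictly convex set to an ordering cone with nonempty interior produces no new closely convexlike functions.

**Corollary 5.2.** *Let $K=K_0+D$ be a Motzkin set with $\operatorname{int}D\ne\emptyset$. Suppose that $K_0^u$ is a single point for every $u\ne o'$ that is nonpositive on $D$. Then a function is closely $K$-convexlike if and only if it is closely $D$-convexlike.*

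**Proof.** Sufficiency follows from [1, Corollary 2.2]. For necessity put $L=\operatorname{int}D$, and fix $l\in L$. By compactness, $K_0+\lambda l\subseteq L$ for large $\lambda$, and so $K+\lambda l\subseteq L$. If $u\ne o'$ is nonpositive on $D$ and $K_0^u=\{k\}$, then (2.1) gives
$$K^u+l-k\subseteq\{y\in L\mid u(y)=u(l)\}.$$
Thus $\mathbf{CC}_K(Y)\subseteq\mathbf C_L(Y)$, by Theorem 3.3 or because $L$ is exceptional. Since $\operatorname{cl}(S+L)=\operatorname{cl}(S+D)$ for every $S$, each closely $K$-convex set is closely $D$-convex. □
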